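\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\w{{\bf w}}
\def\e{{\bf e}}
\def\G{{\bf G}}
\def\I{{\bf I}}
\def\N{{\bf N}}
\def\Z{{\bf Z}}
\def\bdel{{\boldsymbol{\delta}}}
\def\calH{{\cal H}}
\def\calT{{\cal T}}
\def\calE{{\cal E}}
\def\calF{{\cal F}}
\def\Horig{{\cal H}_{\mathrm{orig}}}
\def\CL{C_{\mathrm L}}
\def\CU{C_{\mathrm U}}
\def\wh{\widehat}
\def\wt{\widetilde}
\allowdisplaybreaks

\begin{document}

\title{Asymptotic Optimality of the Synthetic Control Method\\ without Stability Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Zhang, Wang and Zhang (2022) show that the synthetic control (SC) estimator predicts a block of posttreatment outcomes asymptotically as well as the weights that are best for that block in hindsight. They assume that second moments are stable across the treatment date. We ask when this conclusion holds for an arbitrary array of untreated outcomes. With a fixed evaluation horizon, no estimator has the property uniformly, however long the panel. Suppose instead that the treatment date and the horizon are randomized, and that the admissible horizons span $K$ doublings. Let there be $J$ control units, and let the best normalized fit on short windows be at least $\xi$. When negative weights are allowed, uniform asymptotic optimality is attainable if and only if $\log J\cdot\log(1/\xi)=o(K)$, and the ordinary SC estimator attains it. For nonnegative weights, the same criterion holds with $J$ replaced by $\min\{J,\xi^{-1}K\log(2J)\}$, where an entropy penalty is used for large donor pools. We also determine the minimax rate up to constants whenever $J\geq\log K$.
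\end{abstract}

\section{Introduction}

The synthetic control method (SCM) of \citet{abadie2003} and \citet{abadie2010} fits a weighted average of control units to the treated unit before an intervention and carries the weights forward. Its justification therefore needs some link between the two periods. In most of the theory, the link is a factor model or a stationarity assumption.

\citet{zwz}, henceforth ZWZ, justify the SCM by a demanding criterion. They divide the posttreatment loss of the synthetic control (SC) estimator by the smallest loss that any admissible weight achieves \emph{on the same posttreatment periods}, and they prove that the ratio tends to one. This does not require the weights to recover the factor loadings, which they generally fail to do \citep{ferman2021QE}. It does require mixing, imperfect fit, and stability: the pre- and posttreatment risks must be uniformly close (Conditions~2, 4(i) and~5 of ZWZ, or Condition~16 in their model-free version). Other comparisons with oracle weights also work within a stochastic model for the outcomes \citep{hirshberg2021,liao2025,zgz2026}. In contrast, \citet{chen2023} allows an arbitrary bounded panel and averages over the treatment date. As ZWZ stress, his guarantee concerns one-step prediction, and his benchmark is the best weight over the whole sample, so the guarantee does not imply theirs.

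This paper asks whether the two approaches can be combined. Can the multistep, posttreatment optimality of ZWZ hold for every panel? If so, how many control units and how close a fit does it tolerate?

First, we show that it can hold, with no change to the estimator. Suppose that the treatment date and the length of the evaluation window are drawn at random, with admissible lengths spanning $K$ doublings. For every panel with $J$ control units whose normalized fit on short windows is at least $\xi$, the loss ratio tends to one provided that
\begin{equation}\label{eq:main}
\log J\cdot\log(1/\xi)=o(K).
\end{equation}
No factor structure, stationarity or mixing is assumed. In a panel of $T$ periods, $K$ can be of order $\log T$. The corresponding rate condition of ZWZ is $J^2/\xi=o(T_0^{1/2})$, where $T_0$ is the number of pretreatment periods and $\xi$ is the minimal pretreatment risk. Their condition restricts a sum of the two logarithms, whereas \eqref{eq:main} restricts their product.

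Second, we show that the product cannot be avoided. For the weight set of ZWZ with negative weights, \eqref{eq:main} is necessary for every randomization and every estimator, including those that use the posttreatment outcomes of the controls in arbitrary ways. The length of the panel matters only through $K$. In particular, a long pretreatment history does not compensate for a fixed horizon.

Finally, the sign constraint, which plays no role in the optimality theorems of ZWZ, changes the answer here. For nonnegative weights, the necessary and sufficient condition is \eqref{eq:main} with $J$ replaced by $\min\{J,\xi^{-1}K\log(2J)\}$. If $\xi$ is fixed and the horizons range from $T^{1/2}$ to $T$, negative weights permit $J=T^{o(1)}$, while nonnegative weights permit $\log J=T^{o(1)}$. Our upper and lower bounds on the minimax rate agree up to constants if $J\geq\log K$. For smaller $J$ they differ by a factor of order at most $\log\log K$, a gap that we have not closed and that does not affect the necessary and sufficient conditions.

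The closest earlier work is on selective prediction. \citet{drucker2013} found that the mean of an arbitrary bounded sequence can be predicted over a window with random position and random logarithmic length. \citet{qiao2019} extended this to other statistics and to the choice of a model. For a finite class $\mathcal L$ with losses in $[0,1]$, the best bound that we know is due to \citet{qiao2021}. They run exponential weights over the blocks of a random window and obtain additive regret $O\{(\log\log|\mathcal L|+\log\log T)/\log T\}$, with a nearly matching lower bound in terms of $|\mathcal L|$. We take the form of our design and the telescoping over scales from these papers, and our lower bound also builds on their use of random sequences indexed by dyadic intervals.

Applied to a net of the weight set, the bound of \citet{qiao2021} controls the loss ratio only after division by $\xi$. With negative weights it must also be multiplied by the range of the loss, which is of order $J^2$. We replace $1/\xi$ by $\log(1/\xi)$, remove the factor $J^2$, and do so for unpenalized least squares. The matching lower bounds for the SC weight sets also appear to be new. Our upper bound uses two potentials, the logarithm of the best fit and a log-determinant. The second is familiar from online regression \citep{azoury2001,hazan2007}. We telescope it across scales as well as across time.

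Section~\ref{sec:model} sets up the problem, Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Model framework}\label{sec:model}

There are $T$ periods, a treated unit $i=0$ and $J\geq2$ control units. The untreated outcomes $y^N_{i,t}$ form a fixed array. If they are random, all statements apply conditionally on them. Unit $0$ is treated after period $\tau$, and the effect is evaluated on $\calT_1=\{\tau+1,\ldots,\tau+T_1\}\subseteq\{1,\ldots,T\}$. The horizon must satisfy $h_-\leq T_1\leq h_+$ for given integers $1\leq h_-\leq h_+\leq T$. We write
\[
K=1+\lfloor\log_2(h_+/h_-)\rfloor .
\]
A \emph{design} is a distribution of $(\tau,T_1)$ that does not depend on the outcomes. Random timing is also used by \citet{chen2023} and \citet{bottmer2024}. Unless noted otherwise, $\E$ is the expectation over the design.

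As in ZWZ, the weights belong to
\[
\calH=\Big\{\w\in[-\CL,\CU]^J \Bigm| \textstyle\sum_{j=1}^Jw_j=1\Big\},
\]
where $\CL\geq0$ and $\CU\geq1$ are constants. For $\CL=0$ this is the simplex $\Horig$. For an interval $I$ of periods, let
\[
L_I(\w)=\frac1{|I|}\sum_{t\in I}\Big(y^N_{0,t}-\sum_{j=1}^Jw_jy^N_{j,t}\Big)^2 .
\]
Given a pretreatment window $\calT_0=\{\tau-T_0+1,\ldots,\tau\}$, the SC weight $\wh\w$ is any minimizer of $L_{\calT_0}$ over $\calH$. Ties may be broken arbitrarily. The mean squared error of the estimated treatment effects is $L_{\calT_1}(\wh\w)$, and the optimality property of ZWZ is
\begin{equation}\label{eq:opt}
\frac{L_{\calT_1}(\wh\w)}{\inf_{\w\in\calH}L_{\calT_1}(\w)}\overset{p}{\to}1 .
\end{equation}

For the lower bound we allow a much larger class. An \emph{estimator} is any rule, possibly randomized, that forms predictions $\wh y_{0,t}$, $t\in\calT_1$, from $(\tau,T_1)$, the treated outcomes up to $\tau$, and the control outcomes in all $T$ periods. Its loss is $L=T_1^{-1}\sum_{t\in\calT_1}(y^N_{0,t}-\wh y_{0,t})^2$. With $L^*=\inf_{\w\in\calH}L_{\calT_1}(\w)$, its \emph{relative regret} is
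\[
\calE=1-L^*/L\ \text{ if }L>L^*,\qquad \calE=0\ \text{ otherwise}.
\]
Since $0\leq\calE\leq1$, property \eqref{eq:opt} is equivalent to $\E\,\calE\to0$ for the SC estimator when $L^*>0$.

Our upper bounds use the following design. Let $T'\geq T/2$ be the largest multiple of $2^{K-1}h_-$ not exceeding $T$. For $0\leq m\leq K-1$, cut $\{1,\ldots,T'\}$ into consecutive intervals of length $2^mh_-$, called intervals of \emph{scale} $m$. Let $B=2^q$, where $q$ is an integer with $2\leq q\leq K/2$. The \emph{$B$-design} has three steps.
\begin{enumerate}[(i)]
\item Draw $m$ uniformly from $\{0,\ldots,K-1-q\}$.
\item Draw an interval of scale $m+q$ uniformly. We call it the \emph{frame}. It consists of $B$ intervals of scale $m$.
\item Draw $b$ uniformly from $\{B/2,\ldots,B-1\}$. The first $b$ of these intervals form $\calT_0$, and the next one is $\calT_1$.
\end{enumerate}
Thus $B/2\leq T_0/T_1<B$. Where timing is not under the analyst's control, a bound under this design is a statement about most pairs of dates and horizons in the given panel.

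\section{Theoretical results}\label{sec:results}

We first bound the relative regret of SC estimators and then show that the resulting conditions are necessary. All bounds hold in finite samples. In limits, $T$, $h_-$, $h_+$, $J$ and $\xi$ may all vary. The symbols $c$ and $C$ denote positive constants that depend only on $\CL$ and $\CU$.

\subsection{Asymptotic optimality of SC estimators}

\subsubsection{SCM without an intercept}

\begin{condition}\label{as:scale}\
\begin{enumerate}[(i)]
\item $T^{-1}\sum_{t=1}^T(y^N_{0,t}-y^N_{j,t})^2\leq4$ for $j\in\{1,\ldots,J\}$.
\item $|y^N_{i,t}|\leq1$ for all $i$ and $t$.
\end{enumerate}
\end{condition}
Part (i) is only a normalization, because rescaling the panel changes neither $\wh\w$ nor the loss ratio. Part (ii) implies part (i) and is not used until Section~\ref{sec:simplex}.

\begin{condition}\label{as:fit}
For some $\xi\in(0,1/2]$, $\inf_{\w\in\calH}L_I(\w)\geq\xi$ for every interval $I$ of $h_-$ periods.
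\end{condition}
This is the imperfect-fit assumption of ZWZ, imposed on the shortest admissible windows. Under Condition~\ref{as:scale}(i), $1/\xi$ measures the overall size of the gaps between treated and control outcomes relative to the best local fit. Neither condition requires any two windows to resemble each other.

\begin{theorem}\label{th:sc}
Suppose that Conditions~\ref{as:scale}(i) and~\ref{as:fit} hold. Under a $B$-design with $B\geq J^4$, the SC estimator satisfies
\begin{equation}\label{eq:sc}
\E\,\calE\leq\frac{C\log B}{K}\left\{\log(1/\xi)+\frac{\log K}{B^{1/4}}\right\}.
\end{equation}
In particular, if $B$ is the smallest power of two that is at least $J^4$, then \eqref{eq:main} implies \eqref{eq:opt}, uniformly over all such panels.
\end{theorem}

Neither this design nor the estimator requires knowledge of $\xi$. For fixed $J$, the ratio $T_0/T_1$ stays bounded, so $T_0$ and $T_1$ have the same order, as in the corresponding result of ZWZ. The benchmark is chosen in hindsight, so it is at least as good as every data-dependent weight in $\calH$, including matching and inverse probability weights.

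The mechanism is as follows. Splitting a window and refitting on each part can only improve the average fit, and the improvement is large when the parts call for different weights. The logarithm of the fit can fall by only about $\log(1/\xi)$ between the longest and the shortest windows. At a random scale, it therefore falls by about $\log(1/\xi)/K$ per halving. A pretreatment window that is a power of $J$ times longer than $\calT_1$ suffices to learn $J$ weights, and this amounts to an order of $\log J$ halvings. The remaining difficulty is that $\calT_1$ may reveal a combination of the controls on which $\calT_0$ carries no information. The log-determinant potential shows that this is rare.

As an example, take the factor model of ZWZ with $J$ fixed, $h_-=\lceil T^{1/2}\rceil$ and $h_+=T$. Let the treated unit's shocks be i.i.d.\ $N(0,\sigma^2)$ and independent of everything else. On any window of length $h_-$, the minimal sum of squares is then stochastically at least $\sigma^2\chi^2_{h_--J+1}$. By a union bound, the fit exceeds $\sigma^2/2$ on all such windows with probability tending to one. If the mean squares in Condition~\ref{as:scale}(i) are $T^{o(1)}$ before normalization, we obtain $\xi=T^{-o(1)}$, and \eqref{eq:opt} follows. The factors, the covariate coefficients and the shocks of the controls are otherwise unrestricted, and the loadings may even change over time.

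\subsubsection{SCM with an intercept}

The demeaned estimator \citep{doudchenko2016,ferman2021QE} adds an intercept $d$ to the prediction. Following ZWZ, we take $|d|\leq C_d$ for a constant $C_d$. Let $L_I(\w,d)$ be the resulting loss, and let $(\wh\w,\wh d)$ minimize $L_{\calT_0}(\w,d)$.

\begin{theorem}\label{th:dsc}
Take the infima in Condition~\ref{as:fit} and in $L^*$ over $\calH\times[-C_d,C_d]$. Then Theorem~\ref{th:sc} holds for $(\wh\w,\wh d)$, with $J+1$ in place of $J$ and with $C$ depending also on $C_d$.
\end{theorem}

Difference-in-differences uses equal weights and an intercept. Whenever that intercept lies in $[-C_d,C_d]$, Theorem~\ref{th:dsc} shows that the demeaned SC estimator does asymptotically at least as well, with no assumption on trends beyond Conditions~\ref{as:scale}(i) and~\ref{as:fit} and \eqref{eq:main}.

\subsection{Nonnegative weights and large donor pools}\label{sec:simplex}

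On the simplex, far larger donor pools can be handled. Under a $B$-design, define
\begin{equation}\label{eq:ent}
\wh\w^{\mathrm{ent}}=\underset{\w\in\Horig}{\arg\min}\Big\{L_{\calT_0}(\w)+\frac{\eta}{b}\sum_{j=1}^Jw_j\log w_j\Big\},\qquad\eta=8\sqrt{B/\log J}.
\end{equation}
Entropy penalties are a standard modification of the SCM; see \citet{arkhangelsky2023}.

\begin{theorem}\label{th:ent}
Suppose that $\CL=0$ and that Conditions~\ref{as:scale}(ii) and~\ref{as:fit} hold. Under a $B$-design with $B\geq\{\xi^{-1}K\log(2J)\}^2$, the estimator \eqref{eq:ent} satisfies
\[
\E\,\calE\leq\frac{C\log B\cdot\log(1/\xi)}{K}.
\]
\end{theorem}

The proof adapts the argument of \citet{qiao2021} to the loss ratio. Each of the three factors $\xi^{-1}$, $K$ and $\log(2J)$ adds a term to $\log B$, and the next subsection shows that each term is needed.

\subsection{Necessary and sufficient conditions}

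Define the effective number of control units by
\[
D=\begin{cases}J&\text{if }\CL>0,\\ \min\{J,\ \xi^{-1}K\log(2J)\}&\text{if }\CL=0,\end{cases}
\]
and the minimax relative regret by
\[
\calE^*=\inf_{\text{design, estimator}}\ \sup_{y^N}\ \E\,\calE,
\]
where the supremum is over all panels satisfying Conditions~\ref{as:scale}(ii) and~\ref{as:fit}.

\begin{condition}\label{as:horizon}\
\begin{enumerate}[(i)]
\item $h_-\geq8$ and $h_-\geq\min\{D,h_+^{1/2}\}$.
\item $\xi\leq2^{-28}$, and $\xi\leq\CL^4$ if $\CL>0$.
\end{enumerate}
\end{condition}
Part (i) excludes windows that are too short for the benchmark to use its flexibility. It holds for every fixed horizon of at least eight periods, and for $h_-\geq\max\{8,T^{1/2}\}$. Part (ii) leaves room in a bounded panel for variation above the level $\xi$. It allows $\xi$ to be fixed, and its constants have not been optimized.

\begin{theorem}\label{th:minimax}
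Under Condition~\ref{as:horizon},
\begin{equation}\label{eq:minimax}
c\min\left\{1,\frac{\log D\cdot\log(1/\xi)}{K}\right\}\leq\calE^*\leq C\min\left\{1,\frac{\log(D+\log K)\cdot\log(1/\xi)}{K}\right\}.
\end{equation}
Moreover, $\calE^*\to0$ if and only if $\log D\cdot\log(1/\xi)=o(K)$.
\end{theorem}

The two sides of \eqref{eq:minimax} have the same order if $J\geq\log K$, and $\log K$ is at most of order $\log\log T$. In that range, the ordinary SC estimator is minimax rate optimal when $\CL>0$. Factor estimation, time-varying weights and other uses of the posttreatment control outcomes cannot improve the rate.

We now consider $K$, $\xi$ and $J$ in turn. A fixed horizon has $K=1$, so $\calE^*$ is bounded away from zero for every $T$, even with two control units and a randomized treatment date. Random timing alone suffices for the whole-sample benchmark of \citet{chen2023}, but it does not suffice for the posttreatment benchmark of ZWZ.

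Next, let $h_-=\lceil T^{1/2}\rceil$ and $h_+=T$. For fixed $J$, uniform optimality is attainable exactly when $\xi=T^{-o(1)}$. Under stability, ZWZ can let the fit vanish at a polynomial rate. Without stability, every polynomial rate is too fast.

For the same horizons and fixed $\xi$, the condition is $J=T^{o(1)}$ if $\CL>0$ and $\log J=T^{o(1)}$ if $\CL=0$. Any fixed allowance for negative weights thus reduces the admissible size of the donor pool exponentially. The advantage of the simplex disappears once $\xi\leq1/J$. A close fit makes small changes of the weights matter, and small changes are not limited by the sign constraint.

\section{Conclusion}\label{sec:conclusion}

The stability and mixing conditions behind the asymptotic optimality of the SCM can be replaced by randomizing the treatment date together with the evaluation horizon. With negative weights, this works exactly when $\log J\cdot\log(1/\xi)$ is small relative to the logarithmic range of horizons, and no modification of the estimator is needed. With nonnegative weights, a smaller effective number of controls takes the place of $J$.

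The rates are logarithmic, so the upper bounds are not numerical guarantees for panels of the usual length. The lower bound shows that this is a feature of the problem. Any faster guarantee against the posttreatment benchmark, and any guarantee at a prespecified horizon, must restrict how the panel changes over time.

Three questions remain. We do not know whether the term $\log K$ in the upper bound \eqref{eq:minimax} can be removed for very small $J$. We have not determined whether the penalty in Theorem~\ref{th:ent} is needed. Our lower bound also does not cover designs that choose the date or the horizon after observing past outcomes.

\appendix
\numberwithin{equation}{section}
\section*{APPENDIX}

\section{Proof of Theorem~\ref{th:sc}}\label{app:sc}

Let $\e_t=(y^N_{0,t}-y^N_{j,t})_{j=1}^J$ and $\G_I=|I|^{-1}\sum_{t\in I}\e_t\e_t^\top$. Since the weights sum to one, $L_I(\w)=\w^\top\G_I\w$. The function
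\[
\phi(\G)=\min_{\w\in\calH}\w^\top\G\w
\]
is concave. Let $\mathcal G$ be the convex hull of the matrices $\G_I$ with $I$ of scale $0$. Every Gram matrix below lies in $\mathcal G$, and $\phi\geq\xi$ on $\mathcal G$ by Condition~\ref{as:fit}. Let $\bar\G$ be the Gram matrix of $\{1,\ldots,T'\}$. Its diagonal entries are at most $8$ by Condition~\ref{as:scale}(i), so $\phi(\bar\G)\leq8$.

Write $\G^{(1)},\ldots,\G^{(B)}$ for the Gram matrices of the $B$ intervals in the frame, and $\G^{\mathrm F}$ for their average. Put $\G_0=\G_{\calT_0}$, $\G_1=\G_{\calT_1}$ and $\G=(b\G_0+\G_1)/(b+1)$. For a concave function $\Psi$ on $\mathcal G$, define the nonnegative quantities
\[
\Delta_\Psi=\Psi(\G^{\mathrm F})-\frac1B\sum_{i=1}^B\Psi(\G^{(i)}),\qquad
\Gamma_\Psi=(b+1)\Psi(\G)-b\Psi(\G_0)-\Psi(\G_1).
\]

\begin{lemma}\label{lem:tel}
Let $V_\Psi=\Psi(\bar\G)-\inf_{\mathcal G}\Psi$. Then $\E\Delta_\Psi\leq2qV_\Psi/K$ and $\E\Gamma_\Psi\leq4qV_\Psi/K$.
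\end{lemma}

\begin{proof}
Let $\psi_m$ be the average of $\Psi(\G_I)$ over the intervals of scale $m$. Concavity gives $\inf_{\mathcal G}\Psi\leq\psi_0\leq\cdots\leq\psi_{K-1}\leq\Psi(\bar\G)$. Each increment $\psi_{i+1}-\psi_i$ occurs at most $q$ times in the following sum, so
\[
\E\Delta_\Psi=\frac1{K-q}\sum_{m=0}^{K-1-q}(\psi_{m+q}-\psi_m)\leq\frac{qV_\Psi}{K-q}\leq\frac{2qV_\Psi}{K}.
\]
For a fixed frame, $\Gamma_\Psi$ is defined and nonnegative for every $b\in\{1,\ldots,B-1\}$, and its sum over these $b$ telescopes to $B\Delta_\Psi$. Its average over the $B/2$ values used by the design is therefore at most $2\Delta_\Psi$.
\end{proof}

Let $R=\max_{\w\in\calH}\|\w\|$, so that $1\leq R^2\leq CJ$, and fix $\lambda>0$. We use the concave functions $\Psi_1=\log\phi$ and $\Psi_2=\log\det(\,\cdot+\lambda\I)$, and abbreviate $\Gamma_i=\Gamma_{\Psi_i}$.

\begin{lemma}\label{lem:path}
For every realization of the design, the SC estimator satisfies
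\[
\calE\leq6\Gamma_1+24\,b^{-1/2}\Gamma_2+18B\lambda R^2/\xi .
\]
\end{lemma}

\begin{proof}
Let $k(x)=x-1-\log x\geq0$ for $x>0$. We have $k(x)>1/6$ for $x\leq1/2$. Also,
\begin{equation}\label{eq:k}
k(1+\zeta)=\int_0^\zeta\frac{s}{1+s}\,ds\geq\frac{\zeta^2}{2(1+|\zeta|)},\qquad\zeta>-1 .
\end{equation}
Put $u_0=\phi(\G_0)$, $u_1=\phi(\G_1)$ and $u=\phi(\G)$, and define
\[
\gamma=(b+1)u-bu_0-u_1\geq0,\qquad\sigma=\wh\w^\top\G\wh\w-u\geq0 .
\]
Since $\wh\w^\top\G_0\wh\w=u_0$, direct calculation gives
\[
\wh\w^\top\G_1\wh\w-u_1=\gamma+(b+1)\sigma,\qquad
\Gamma_1=\gamma/u+b\,k(u_0/u)+k(u_1/u).
\]
If $u_1<u/2$, then $\Gamma_1>1/6$, and the lemma follows from $\calE\leq1$. Otherwise,
\begin{equation}\label{eq:first}
\calE\leq\frac{\gamma+(b+1)\sigma}{u_1}\leq2\Gamma_1+\frac{2(b+1)\sigma}{u}.
\end{equation}

To bound $\sigma$, let $\N=\G+\lambda\I$ and $\Z=\N^{-1/2}(\G_1-\G)\N^{-1/2}$. Denote the eigenvalues of $\Z$ by $\zeta_j$ and its operator norm by $z$. Because $\G-\G_0=(\G_1-\G)/b$,
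\[
\Gamma_2=-b\log\det(\I-\Z/b)-\log\det(\I+\Z)=\sum_j\{b\,k(1-\zeta_j/b)+k(1+\zeta_j)\}\geq\frac{z^2}{2(1+z)},
\]
where the last step uses \eqref{eq:k}. If $z>\sqrt b$, then $\Gamma_2>\sqrt b/4$, and the lemma again follows from $\calE\leq1$. We may thus assume $z\leq\sqrt b$. Since $b\geq2$, this gives
\begin{equation}\label{eq:z}
z^2\leq4\sqrt b\,\Gamma_2,\qquad z^2/b^2\leq1/2 .
\end{equation}

Let $\w'$ attain $\phi(\G)$, and put $\bdel=\wh\w-\w'$. The first-order condition for $\wh\w$ on the convex set $\calH$ gives $\bdel^\top\G_0\wh\w\leq0$. Hence
\begin{align*}
\sigma&=2\bdel^\top\G\wh\w-\bdel^\top\G\bdel
\leq\frac2b\,\bdel^\top(\G_1-\G)\wh\w-\bdel^\top\N\bdel+\lambda\|\bdel\|^2\\
&\leq\frac{z^2}{b^2}\,\wh\w^\top\N\wh\w+4\lambda R^2
\leq\frac{z^2}{b^2}\,(u+\sigma+\lambda R^2)+4\lambda R^2 ,
\end{align*}
where the second inequality follows by completing the square in $\N^{1/2}\bdel$. By \eqref{eq:z}, we obtain $\sigma\leq8b^{-3/2}\Gamma_2u+9\lambda R^2$. Substituting into \eqref{eq:first} and using $b+1\leq3b/2$, $b+1\leq B$ and $u\geq\xi$ proves the lemma.
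\end{proof}

We have $V_{\Psi_1}\leq\log(8/\xi)$. Hadamard's inequality gives $V_{\Psi_2}\leq J\log(1+8/\lambda)$. Take $\lambda=\xi/(BR^2K)$. Since $b\geq B/2$, the two lemmas yield
\[
\E\,\calE\leq\frac{4q}{K}\left\{6\log\frac8\xi+\frac{24\sqrt2\,J}{\sqrt B}\log\Big(1+\frac{8BR^2K}{\xi}\Big)\right\}+\frac{18}{K}.
\]
Now $J\leq B^{1/4}$, $R^2\leq CB^{1/4}$, $B^{-1/4}\log B\leq C$ and $\xi\leq1/2$. This proves \eqref{eq:sc}.

Finally, suppose that $J^4\leq B<2J^4$ and that \eqref{eq:main} holds. Then $K\to\infty$ and $q\leq K/2$ eventually, so the design is well defined. The bound \eqref{eq:sc} is at most $C\{\log J\cdot\log(1/\xi)+\log K\}/K$, which tends to zero. \qed

\section{Proof of Theorem~\ref{th:dsc}}

Append the coordinate $-1$ to $\e_t$ and the coordinate $d$ to $\w$. Then $L_I(\w,d)$ is the quadratic form of the enlarged Gram matrix. The set $\calH\times[-C_d,C_d]$ is compact and convex, it contains $\Horig\times\{0\}$, and its elements have squared norm at most $CJ+C_d^2$. The diagonal entries of the enlarged $\bar\G$ are still at most $8$. Apart from Condition~\ref{as:fit}, these are the only properties used in Appendix~\ref{app:sc}, so that proof applies in dimension $J+1$. \qed

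\section{Proof of Theorem~\ref{th:ent}}

We use the following standard result \citep[Theorem~2.11]{shalev2012}. Let $f_1,\ldots,f_B$ be convex and $\ell$-Lipschitz on a convex set, and let $\Omega$ be $\eta$-strongly convex, with respect to the same norm. If $\w_b$ minimizes $\Omega+\sum_{i\leq b}f_i$ on the set, then for every $\w$ in the set,
\[
\sum_{b=0}^{B-1}\{f_{b+1}(\w_b)-f_{b+1}(\w)\}\leq\Omega(\w)-\min\Omega+B\ell^2/\eta .
\]

Fix the frame, and keep the notation of Appendix~\ref{app:sc}. Take $f_i(\w)=\w^\top\G^{(i)}\w$ and $\Omega(\w)=\eta\sum_jw_j\log w_j$ on $\Horig$, with the $\ell_1$ norm. The entries of $\G^{(i)}$ are at most $4$ in absolute value, so we may take $\ell=8$. The function $\Omega$ is $\eta$-strongly convex by Pinsker's inequality, and its range has length $\eta\log J$. Moreover, $\w_b$ is the estimator \eqref{eq:ent} when the design draws $b$. With $u=\phi(\G^{\mathrm F})$, we obtain
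\begin{equation}\label{eq:ftrl}
\frac1B\sum_{b=0}^{B-1}f_{b+1}(\w_b)\leq u+16\sqrt{\frac{\log J}{B}}\leq u+\frac{16\xi}{K}.
\end{equation}

Let $v_i=\phi(\G^{(i)})$, with average $\bar v\leq u$, and let $\calE_b=1-v_{b+1}/f_{b+1}(\w_b)\geq0$. Treating $v_{b+1}\geq u/2$ and $v_{b+1}<u/2$ separately gives
\[
\calE_b\leq2\{f_{b+1}(\w_b)-v_{b+1}\}/u+6k(v_{b+1}/u).
\]
We also have $\Delta_{\Psi_1}=(1-\bar v/u)+B^{-1}\sum_ik(v_i/u)$, and both terms are nonnegative. By \eqref{eq:ftrl} and $u\geq\xi$,
\[
\frac1B\sum_{b=0}^{B-1}\calE_b\leq6\Delta_{\Psi_1}+\frac{32}{K}.
\]
The average over $b\geq B/2$ is at most twice this bound. Lemma~\ref{lem:tel} then gives $\E\,\calE\leq\{24q\log(8/\xi)+64\}/K$. \qed

\section{Proof of Theorem~\ref{th:minimax}}

\subsection{The upper bound and sufficiency}

Apply Theorem~\ref{th:sc} with the smallest power of two $B\geq(J+\log K)^4$. If $\CL=0$ and $D<J$, apply Theorem~\ref{th:ent} with the smallest admissible $B$ instead. In both cases $\log B\leq C\log(D+\log K)$, and the upper bound in \eqref{eq:minimax} follows. If $q>K/2$, the design is not defined, but the bound then follows from $\calE\leq1$.

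If $\log D\cdot\log(1/\xi)=o(K)$, then $\calE^*\to0$. This follows from the last statement of Theorem~\ref{th:sc} along the indices with $D=J$, and from Theorem~\ref{th:ent} along the others. Necessity follows from the lower bound in \eqref{eq:minimax}, which we now prove.

\subsection{A random panel}

We construct a random panel that always satisfies Conditions~\ref{as:scale}(ii) and~\ref{as:fit}. We then bound the expected relative regret from below for each fixed $(\tau,T_1)$. Since the design does not depend on the panel, this bounds $\calE^*$. From here on, $\E$ refers to the random panel and to any randomization in the estimator.

\emph{Parameters.} Let $S=\lfloor\frac18\log_2(1/\xi)\rfloor$ and $a_s=2^{-s}$ for $1\leq s\leq S$. We will choose an integer $r\geq1$ with $n=2^{r+3}\leq2h_-$, a value $P\in\{1,n\}$, and $\kappa\in[\xi^{1/4},1/4]$. Put $Q=P+r+2$ and $\varepsilon=\sqrt{2\xi}/\kappa$. Since $\xi\leq2^{-28}$, we have $\varepsilon\leq\sqrt2\,\xi^{1/4}\leq\xi^{1/8}/8\leq a_S/8$. All random draws below are independent.

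\emph{Blocks and stages.} Let $U$ be uniform on $\{0,\ldots,2^H-1\}$, where $2^H\geq4T$. For $i\geq1$ and $t\in\mathbb Z$, let $\iota_i(t)=\lfloor(t+U)/2^i\rfloor$. The sets on which $\iota_i$ is constant are the \emph{blocks} of \emph{level} $i$. Blocks of level $1$ are called \emph{pairs}. Let $m_-=\lfloor\log_2h_-\rfloor$, and draw $\nu$ uniformly from $\{m_-+1,\ldots,m_-+K+SQ\}$. \emph{Stage} $s\in\{1,\ldots,S\}$ consists of the levels
\[
i(s,l)=\nu-sQ+l,\qquad l=1,\ldots,P,
\]
where levels below $1$ are omitted throughout. Later stages have shorter blocks, and levels in different stages differ by at least $r+3$.

\emph{The treated unit.} Mark each block of each stage with probability $p=1/(8P)$. The \emph{cells} of a stage are its maximal marked blocks, so they are disjoint. Give each cell $A$ a uniform sign $\theta_A$, and let $s(A)$ be its stage. On each pair, let $(\omega_t)$ equal $(1,-1)$ or $(-1,1)$ with equal probability. Define
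\[
y^N_{0,t}=\kappa\Big(\sum_{\text{cells }A\ni t}a_{s(A)}\theta_A+\varepsilon\omega_t\Big).
\]

\emph{The control units.} Draw $o_1,\ldots,o_S$ uniformly from $\mathbb Z_n$. For $l\leq P$ and $\beta\in\{-1,0,1\}^{\mathbb Z_n}$, define the series
\[
x_{l,\beta}(t)=\sum_{s=1}^Sa_s\,\beta\big(\iota_{i(s,l)}(t)+o_s\bmod n\big).
\]
It is linear in $\beta$, bounded by $1$ in absolute value, and constant on pairs. Call $\beta$ \emph{simple} if it has exactly one nonzero entry. We use five donor pools. Each contains the constant series $1$ and $-1$ and the series listed below. Any remaining controls are identically zero.
\begin{center}
\begin{tabular}{ccllc}
\hline
Pool & $P$ & Further controls & Requirement & $\kappa$\\
\hline
0 & $1$ & none & $r=1$ & $1/4$\\
1 & $1$ & $x_{1,\beta}$, $\beta$ simple & $2n+2\leq J$, $\CL>0$ & $\min\{\CL,1/4\}$\\
2 & $1$ & $x_{1,\beta}$, $\beta$ simple & $2n+2\leq J$, $4n\leq\xi^{-1/4}$ & $1/(4n)$\\
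3 & $1$ & $x_{1,\beta}$, all $\beta$ & $3^n+2\leq J$ & $1/4$\\
4 & $n$ & $x_{l,\beta}$, $l\leq n$, $\beta$ simple & $2n^2+2\leq J$ & $1/4$\\
\hline
\end{tabular}
\end{center}
For every $|c_0|\leq2$, some $\w\in\calH$ produces the series
\begin{equation}\label{eq:rep}
\kappa(c_0+x_{l,\beta}),
\end{equation}
where $\beta=0$ in Pool 0, $\beta$ is arbitrary in Pools 1--3, and $\beta$ is simple in Pool 4. To see this, write $\beta$ as a sum of at most $n$ simple vectors $\beta'$ with disjoint supports. In Pool 1, put weight $\kappa/2$ on each $x_{1,\beta'}$ and $-\kappa/2$ on each $x_{1,-\beta'}$. In Pool 2, put weight $\kappa$ on each $x_{1,\beta'}$. In Pools 3 and 4, put weight $\kappa$ on $x_{l,\beta}$. In every pool, these weights have a sum $\mu\in[0,1/4]$. Give the two constant series the weights $(1-\mu\pm\kappa c_0)/2$, which lie in $[0,1]$.

Condition~\ref{as:scale}(ii) is clear. All controls and all cell terms are constant on pairs, so every $\w$ has loss at least $\kappa^2\varepsilon^2=2\xi$ on each pair. Complete pairs cover at least half of any interval of $h_-\geq8$ periods. Thus Condition~\ref{as:fit} holds.

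\subsection{The regret on a fixed window}

\begin{lemma}\label{lem:low}
For each pool whose requirement is met, $\calE^*\geq2^{-14}\,Sr/(K+SQ)$.
\end{lemma}

\begin{proof}
Fix $(\tau,T_1)$ and an estimator. Let $m=\lfloor\log_2T_1\rfloor$, so that $m_-\leq m\leq m_-+K$. Call the $r$ levels $m-r-1,\ldots,m-2$ \emph{visible}. They are at least $1$ because $h_-\geq2^{r+2}$. Let $M$ be the number of visible levels that belong to a stage. For each $(s,l)$ and each visible level $i$, the value $\nu=i+sQ-l$ lies in the range of $\nu$. Therefore
\begin{equation}\label{eq:M}
\E M=SPr/(K+SQ).
\end{equation}

\emph{Step 1: cells that the benchmark can fit.} Fix $\nu$ with $M\geq1$. Exactly one stage $s$ has visible levels, and all levels of earlier stages are at least $m+2$. A \emph{candidate} is a block of stage $s$ that has a visible level and is contained in $\calT_1$. The candidates at each of the $M$ levels cover at least half of $\calT_1$. There are at most $\sum_{i\geq m-r-1}2^{m+1-i}=n$ candidates in total.

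Consider the event that $\calT_1$ lies in a single block of level $m+2$ and that no marked block of stage $s$ contains $\tau$. On this event, define a set $\calF$ of cells as follows. If $P=1$, it consists of all marked candidates. If $P=n$, it consists of the marked candidate when there is exactly one and that one is a cell. In all other cases, including $M=0$, let $\calF$ be empty. Put
\[
g=\sum_{A\in\calF}|A|/T_1 .
\]
The window lies in a single block of level $m+2$ with probability at least $1/2$ over $U$. Given such a $U$, a candidate belongs to $\calF$ if it is marked and at most $3P$ specified other blocks are unmarked. These are the blocks of stage $s$ that contain it or $\tau$ and, if $P=n$, the other candidates. This has probability at least $p(1-3Pp)\geq p/2$. Hence
\begin{equation}\label{eq:g}
\E(g\mid\nu)\geq\frac12\cdot\frac M2\cdot\frac p2=\frac{M}{64P}.
\end{equation}

\emph{Step 2: the loss of the estimator.} Condition on $\nu$, $U$ and the marks, and suppose that $\calF$ is nonempty. Write $\E'$ for this conditional expectation, $a=a_s$, and $\|f\|^2=T_1^{-1}\sum_{t\in\calT_1}f_t^2$. On $\calT_1$,
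\[
y^N_0/\kappa=c_1+f^{\calF}+f^{\mathrm{old}}+f^{\mathrm{new}} .
\]
Here $c_1$ is the contribution of the stages before $s$. It is constant on $\calT_1$, and $|c_1|\leq1$. The term $f^\calF$ comes from the cells in $\calF$, so $\|f^\calF\|^2=a^2g$. The term $f^{\mathrm{old}}$ comes from the pair containing $\tau$ and from the cells of later stages containing $\tau$. The remainder $f^{\mathrm{new}}$ comes from cells and pairs that begin after $\tau$. The four terms involve disjoint sets of independent signs.

At most one cell of each later stage contains $\tau$, and its length is at most $1/16$ of that of a cell in $\calF$. Since $\sum_{s'>s}a_{s'}^2\leq a^2/3$ and $1/T_1\leq g$,
\begin{equation}\label{eq:old}
\E'\|f^{\mathrm{old}}\|^2\leq a^2g/48+\varepsilon^2g\leq a^2g/16 .
\end{equation}

On $\calT_1$ we have $|y^N_{0,t}/\kappa-c_1|\leq2a$. Clip the predictions to $[\kappa(c_1-2a),\kappa(c_1+2a)]$, and let $\wt L$ be the resulting loss. Then $\wt L\leq\min\{L,16\kappa^2a^2\}$. This implies
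\begin{equation}\label{eq:clip}
\calE\geq(\wt L-L^*)/(16\kappa^2a^2),
\end{equation}
because the right side is nonpositive if $\wt L\leq L^*$, and $\calE\geq1-L^*/\wt L$ otherwise. The signs in $f^\calF$ and $f^{\mathrm{new}}$ affect neither the controls, nor the treated outcomes up to $\tau$, nor $c_1$. They are thus independent of the clipped predictions, and
\begin{equation}\label{eq:learner}
\E'\wt L/\kappa^2\geq a^2g+\E'\|f^{\mathrm{new}}\|^2 .
\end{equation}

\emph{Step 3: the loss of the benchmark.} Consider Pools 1--4. All cells in $\calF$ have the same level $i=i(s,l)$. At most $2^{r+2}+1\leq n$ consecutive blocks of this level meet $\calT_1$, so their residues $\iota_i+o_s\bmod n$ are distinct. Let $\beta$ equal $\theta_A$ at the residue of each $A\in\calF$ and zero elsewhere. In Pool 4 this vector is simple. On $\calT_1$,
\[
x_{l,\beta}=c_2+f^\calF+v,
\]
where the constant $c_2\in[-1,1]$ comes from the earlier stages and $v$ comes from the later ones. For $s'>s$, the offset $o_{s'}$ is uniform and independent of $\beta$. Minkowski's inequality therefore gives
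\[
\E'v_t^2\leq\Big(\sum_{s'>s}a_{s'}\Big)^2\frac{|\calF|}{n}\leq\frac{a^2|\calF|}{n}\leq\frac{a^2g}{2},
\]
where the last step uses $|A|/T_1\geq2^{-r-2}=2/n$ for $A\in\calF$. Take $c_0=c_1-c_2$ in \eqref{eq:rep}. The residual is $\kappa(f^{\mathrm{old}}+f^{\mathrm{new}}-v)$, and its three terms are orthogonal in expectation. By \eqref{eq:old},
\[
\E'L^*/\kappa^2\leq\E'\|f^{\mathrm{new}}\|^2+\tfrac{9}{16}a^2g .
\]

In Pool 0, take $c_0=c_1+\bar f$, where $\bar f$ is the mean of $f^\calF$ over $\calT_1$. Here $r=1$, so $|A|/T_1\geq1/8$ for $A\in\calF$, and $\E'\bar f^2=a^2\sum_{A\in\calF}(|A|/T_1)^2\geq a^2g/8$. Thus $\E'\|f^\calF-\bar f\|^2\leq7a^2g/8$, and \eqref{eq:old} gives
\[
\E'L^*/\kappa^2\leq\E'\|f^{\mathrm{new}}\|^2+\tfrac{15}{16}a^2g .
\]

In every pool, \eqref{eq:clip} and \eqref{eq:learner} now give $\E'\calE\geq g/256$. This also holds when $\calF$ is empty. Combining it with \eqref{eq:M} and \eqref{eq:g} proves the lemma.
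\end{proof}

\subsection{Choice of the parameters}

Write $\Theta(x)=\min\{1,\log x\cdot\log(1/\xi)/K\}$ for $x\geq1$, and note that $S\geq c\log(1/\xi)$. If $P=1$, then $Q\leq4r$, so Lemma~\ref{lem:low} gives $\calE^*\geq c\,\Theta(n)$. Pool 0 is always available, so $\calE^*\geq c\,\Theta(16)$. In each case below, $n$ is the largest power of two not exceeding the stated bound. If that bound is less than $16$, the argument of $\Theta$ in the claim is at most an absolute constant, and Pool 0 proves the claim.

If $\CL>0$, use Pool 1 with $n\leq\min\{J,h_-\}/4$. This gives $\calE^*\geq c\,\Theta(\min\{D,h_-\})$.

If $\CL=0$, put
\[
D_1=\min\{J,h_-,1/\xi\},\qquad D_2=\min\{J,h_-,\log(2J)\},\qquad D_3=\min\{J,h_-,K\}.
\]
Since $\min\{D,h_-\}\leq D_1D_2D_3$, the same conclusion follows once $\calE^*\geq c\,\Theta(D_i)$ for each $i$. For $D_1$, use Pool 2 with $n\leq D_1^{1/4}/4$. For $D_2$, use Pool 3 with $n\leq D_2/4$. For $D_3$, we may assume $D_3>D_1$. This forces $1/\xi<K$ and hence $S\leq\frac18\log_2K$. Use Pool 4 with $n\leq D_3^{1/2}/2$. Then $Q\leq2n\leq\sqrt K$, so $SQ\leq K$, and Lemma~\ref{lem:low} gives $\calE^*\geq cSr/K\geq c\,\Theta(D_3)$.

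We have shown that $\calE^*\geq c\,\Theta(\min\{D,h_-\})$ in all cases. If $h_-\geq D$, this is the lower bound in \eqref{eq:minimax}. Otherwise, Condition~\ref{as:horizon}(i) gives $h_+/h_-\leq h_-$, so $K\leq1+\log_2h_-$ and $\Theta(h_-)\geq c$. The lower bound holds in this case too. \qed

\end{document}
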